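\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Fopt}{\mathrm{F}_{\mathrm{opt}}}
\newcommand{\Pd}{P^{\downarrow}}

\title{Spectral Clustering of Points in Almost-Linear Time\\ -- in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering of $n$ points starts from a Gaussian similarity graph with
about $n^2$ edges. The power method makes the eigenvector step about as cheap
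as reading this graph, so the graph itself is the bottleneck. The known general
ways to avoid forming it pay either a factor exponential in the dimension $d$
or a fixed power of $n$ per point. We show that both costs disappear when the
Gaussian kernel is given its bi-stochastic normalization, the one used in
anchor graphs and augmentation graphs. For every point set and every bandwidth,
we compute in time $d\,n^{1+o(1)}$ a sparse graph within $\varepsilon$ of the
normalized kernel in spectral norm, provided that $1/\varepsilon=n^{o(1)}$.
Running the power method on this graph gives the $k$-means guarantee of
Boutsidis, Gittens and Kambadur in total time $d\,n^{1+o(1)}$, whenever the
number of clusters and the inverse eigengap are $n^{o(1)}$. The choice of
normalization matters. For the Ng--Jordan--Weiss matrix, even a crude estimate
of the second eigenvalue takes time $n^{2-o(1)}$ under the Strong Exponential
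Time Hypothesis.
\end{abstract}

\section{Introduction}

Suppose that a billion points lie near two interlocked shapes in a space of a
thousand dimensions. No hyperplane separates the shapes, so this is a task for
spectral clustering~\cite{SM00,NJW02}. One joins every two points by an edge
whose weight is a Gaussian function of their distance, normalizes the weights,
and runs $k$-means on the top $k$ eigenvectors. Boutsidis, Gittens and
Kambadur~\cite{BGK15} proved that, given an eigengap, logarithmically many
power iterations yield eigenvectors that are good enough for this purpose.
Their running time is $O(kn^2\ln(kn))$ once the graph has been built. In our
example the input has $10^{12}$ numbers, and the graph has about $10^{18}$.

When a sparse graph is \emph{given}, spectral clustering is by now well
understood. There are fast algorithms with
guarantees~\cite{PSZ17,KM15,Mac23,KKW26} and sharp higher-order Cheeger
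inequalities~\cite{LOT14,Li26}. Getting from points to such a graph has been
harder. The fast Gauss transform~\cite{GS91} is exponential in the dimension,
and spectral sparsification of Gaussian kernel graphs takes nearly quadratic
time in high dimension under the Strong Exponential Time Hypothesis
(SETH)~\cite{ACSS20}. Landmark methods~\cite{FBCM04,LHC10} are linear only if
few landmarks suffice, which depends on the data and the bandwidth. The best
general methods~\cite{BIMW21,BIKSZ23,MS23} reduce the problem to kernel density
estimation, which in high dimension costs a fixed power of $n$ per point, for
instance $n^{0.173+o(1)}$ with the data structure of~\cite{CKNS20}. We know of
no earlier almost-linear time algorithm, for any of the usual normalizations of
the Gaussian kernel, that works for all point sets, dimensions and bandwidths.

\paragraph{Contributions.}
We give such an algorithm for the bi-stochastic normalization
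(Definition~\ref{def:P}). It builds a sparse approximation of the normalized
kernel in time $d\,n^{1+o(1)}$ with no assumption on the data
(Theorem~\ref{thm:sparse}). Under an eigengap, the entire pipeline from points
to clusters then runs in almost-linear time (Theorem~\ref{thm:cluster}).

Our matrix is not the one analyzed in~\cite{BGK15}. We prove that the two are
close when the density varies slowly and the degrees are large
(Proposition~\ref{prop:compare}). We also prove that, under SETH,
Theorem~\ref{thm:sparse} is false for the matrix of~\cite{BGK15}
(Proposition~\ref{prop:hard}).

\section{Background}

\subsection{Spectral clustering}

Let $x_1,\dots,x_n\in\R^d$ and a bandwidth $\sigma>0$ be given. The matrix used
in~\cite{NJW02,BGK15} is $\widetilde W=D^{-1/2}WD^{-1/2}$, where
\[
W_{ij}=e^{-\norm{x_i-x_j}^2/\sigma}\quad(i\neq j),\qquad W_{ii}=0,
\]
and $D$ is the diagonal matrix of row sums of $W$.

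Put $\alpha=\sigma/4$, let $\varphi_i$ be the density of $N(x_i,\alpha I_d)$,
and let $\rho=\sum_i\varphi_i$. Thus $\rho/n$ is the Gaussian kernel density
estimate of the data. For $i\ne j$, the weight $W_{ij}$ is a fixed multiple of
$\int\varphi_i(z)\varphi_j(z)\,dz$. To form $\widetilde W$, one divides this
integral by a measure of density taken at the endpoints $x_i$ and $x_j$. One
can also divide by the density at the meeting point $z$.

\begin{definition}[The bi-stochastic Gaussian kernel]\label{def:P}
The matrix $P\in\R^{n\times n}$ has entries
\[
P_{ij}=\int_{\R^d}\frac{\varphi_i(z)\,\varphi_j(z)}{\rho(z)}\,dz .
\]
\end{definition}

This normalization is not new. It is the kernel of Coifman and
Hirn~\cite{CH13}, and the anchor graph of Liu, He and Chang~\cite{LHC10}, with
all of $\R^d$ as the set of reference points. It has the same nonzero spectrum
as the normalized augmentation graph of HaoChen et al.~\cite{HWGM21} for
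Gaussian augmentations. As a Markov chain it is a two-step Gibbs
sampler~\cite{LWK94}: add noise to $x_i$ to obtain $z$, then move to $j$ with
the posterior probability $\varphi_j(z)/\rho(z)$.

The matrix $P$ is symmetric, nonnegative and positive semidefinite, and its
rows sum to one. We write $1=\mu_1\ge\dots\ge\mu_n\ge0$ for its eigenvalues.
The normalized cut of a partition $S_1,\dots,S_k$ in this graph is
\begin{equation}\label{eq:ncut}
\sum_{a=1}^k\Bigl(1-\frac{\one_{S_a}^TP\,\one_{S_a}}{|S_a|}\Bigr).
\end{equation}
Its usual relaxation leads to the following exact algorithm, which is our
baseline.
\begin{enumerate}
\item Form $P$.
\item Let the columns of $Y\in\R^{n\times k}$ be orthonormal eigenvectors for
$\mu_1,\dots,\mu_k$.
\item Cluster the rows of $Y$ by $k$-means.
\end{enumerate}

\subsection{Connection to $k$-means}

We measure quality as in~\cite{BGK15}. The indicator matrix
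$X\in\R^{n\times k}$ of a partition has the columns $\one_{S_a}/\sqrt{|S_a|}$.
The $k$-means cost of the partition on the rows of $Y$ is
$\fnorm{Y-XX^TY}^2$, and $\Fopt$ denotes its minimum.

\begin{definition}
A $\gamma$-approximation algorithm for $k$-means returns, with probability at
least $1-\delta_\gamma$, a partition whose cost is at most $\gamma$ times the
minimum.
\end{definition}

For $n$ points in $\R^k$, a constant $\gamma$ can be obtained in time
$n\cdot\mathrm{poly}(k,\ln n)$~\cite{ADK09}. For fixed $k$, every fixed
$\gamma>1$ can be obtained in time $O(n)$~\cite{KSS04}.

\section{Main result}

Throughout, $n$ exceeds an absolute constant and $d\le n$. Real arithmetic,
exponentials, and uniform or Gaussian random numbers have unit cost. We write
$\Psi(n,\varepsilon)$ for a quantity of the form
\[
\Psi(n,\varepsilon)=\exp\Bigl(O\bigl((\ln n)^{2/3}\sqrt{\ln\ln n}
+\sqrt{\ln n\,\ln(1/\varepsilon)}\bigr)\Bigr),
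\]
with an absolute implied constant. It is $n^{o(1)}$ whenever
$1/\varepsilon=n^{o(1)}$. The central statement is the following.

\begin{theorem}[Proof in Section~\ref{sec:sparse}]\label{thm:sparse}
There is a randomized algorithm that, given any $x_1,\dots,x_n\in\R^d$, any
$\sigma>0$ and any $\varepsilon\in[1/n,1/2]$, returns a symmetric nonnegative
matrix $H$ such that
\[
\norm{H-P}_2\le\varepsilon
\]
with probability at least $1-1/n$. In expectation, $H$ has at most
$n\,\Psi(n,\varepsilon)$ nonzero entries and the running time is at most
$nd\,\Psi(n,\varepsilon)$.
\end{theorem}

The bound does not involve the diameter of the data, their intrinsic dimension,
the smallest kernel value, or the rank of $P$. For clustering it has the
following consequence.

\begin{theorem}[Proof in Section~\ref{sec:cluster}]\label{thm:cluster}
Suppose that $\mu_k-\mu_{k+1}\ge\Delta>0$. Let $0<\varepsilon\le1/2$, and
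assume that $\varepsilon_0=\varepsilon\Delta/(8\sqrt k)$ is at least $1/n$.
Construct $H$ with accuracy $\varepsilon_0$. Let $\widetilde Y$ be an
orthonormal basis for the columns of $(I+H)^p\,\Omega$, where
$\Omega\in\R^{n\times k}$ is standard Gaussian and
$p=\lceil 30\Delta^{-1}\ln n\rceil$. Let $X$ be the output of a
$\gamma$-approximation algorithm on the rows of $\widetilde Y$. Then, with
probability at least $1-4/n-\delta_\gamma$,
\[
\fnorm{Y-XX^TY}^2\le\gamma\bigl(\sqrt{\Fopt}+2\varepsilon\bigr)^2 .
\]
The expected time to compute $\widetilde Y$ from the points is at most
$n\,(d+k^2+k/\Delta)\,\Psi(n,\varepsilon_0)$. In particular, if $k$,
$1/\Delta$ and $1/\varepsilon$ are $n^{o(1)}$, the whole algorithm runs in time
$d\,n^{1+o(1)}$ with $\gamma=O(1)$.
\end{theorem}

Reading the input already takes time $nd$.

\subsection{Discussion}

\subsubsection{What the graph measures}

For $S\subseteq\{1,\dots,n\}$ let $\rho_S=\sum_{i\in S}\varphi_i$. The weight
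of the cut $(S,S^c)$ in $P$ is $\int\rho_S\rho_{S^c}/\rho$, which is within a
factor two of $\int\min(\rho_S,\rho_{S^c})$. So a cut is sparse exactly when a
point's side can be inferred from a noisy copy of the point.

The spectrum has an intrinsic meaning as well. Let $\nu_k(\alpha)$ be the
$k$-th min--max value of the Rayleigh quotient
$\int\norm{\nabla g}^2\rho\big/\int g^2\rho$, where $\rho$ is built with noise
variance $\alpha$. These values describe the Laplacian of the density estimate
itself, and $1/\nu_2(\alpha)$ is its Poincar\'e constant.

\begin{proposition}[Proof in Section~\ref{sec:props}]\label{prop:compare}
For every point set, in every dimension:
\begin{enumerate}
\item[(a)] For all $k\le n$,
\[
1-\alpha\,\nu_k(\alpha)\ \le\ \mu_k\ \le\
\frac{1}{1+\frac\alpha2\,\nu_k(\frac\alpha2)} .
\]
\item[(b)] Suppose that for each $i$, with $Z\sim\varphi_i$, the standard
deviation of $\rho(Z)$ is at most $\kappa$ times its mean. Then
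$\norm{P-\widetilde W}_2\le2\kappa+3/\min_iD_{ii}$.
\end{enumerate}
\end{proposition}

Comparisons like (a) for $k=2$ are familiar from work on sampling and on data
processing inequalities~\cite{CCSW22,KO25}. By (b), our $H$ also approximates
$\widetilde W$ when the density changes little over one bandwidth and every
point has many neighbors.

\subsubsection{Why the normalization matters}

For arbitrary point sets, $\widetilde W$ is much harder to handle than $P$.

\begin{proposition}[Proof in Section~\ref{sec:props}]\label{prop:hard}
Assume SETH for randomized algorithms. For every $c>0$ there is a dimension
$d=(\ln n)^{O_c(1)}$ in which no algorithm running in time $O(n^{2-c})$ can
decide, from the points and $\sigma$, whether the second largest eigenvalue of
$\widetilde W$ is at least $0.9$ or at most $0.1$.
\end{proposition}

A sparse approximation of $\widetilde W$ would answer this question by the
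power method. The proof is a short reduction from closest pair, in the spirit
of~\cite{ACSS20}, and it relies on the convention $W_{ii}=0$. With $W_{ii}=1$,
the diagonal of the normalized matrix lists the reciprocals of the degrees.
Approximating it then includes deciding, for every point, whether its kernel
sum is below $1.1$ or above $2$. This is a hard case of kernel density
estimation, and we leave its complexity open.

\subsubsection{Dependence on $\varepsilon$ and on the gap}

Theorem~\ref{thm:sparse} needs no eigengap. Replacing $P$ by $H$ changes each
eigenvalue, and each term of~\eqref{eq:ncut} for every partition, by at most
$\varepsilon$. This includes partitions with very small parts.

The error is additive, which is why Theorem~\ref{thm:cluster} uses the
difference $\mu_k-\mu_{k+1}$ where~\cite{BGK15} uses a ratio. If
$\varepsilon$ or $\Delta$ is polynomially small, our bound is no longer almost
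linear. The factor $\Psi$ is also very large at realistic values of $n$. The
result is asymptotic, and we report no experiments.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}

Simulating one step of $P$ from one point costs $O(nd)$, since the noisy
observation must be compared with all the data. We make many points share this
cost. The observation is revealed gradually, and points share it for as long as
it fails to tell them apart. When the posterior has concentrated by a factor
$K$, we split the computation into $K$ independent continuations and shorten
the list of candidates by a factor of about $K$. The total length of the lists
stays almost linear.

The ingredients have a history. Revealing a Gaussian observation gradually is
stochastic localization~\cite{Eld13,EM22}. Splitting and Russian roulette are
classical Monte Carlo devices~\cite{Kahn56}. Lemma~\ref{lem:tag} is a change of
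measure of the kind used for branching processes~\cite{LPP95}. Trees of
Gaussian filters appear in near neighbor search and density
estimation~\cite{ALRW17,CKNS20}.

\subsubsection{Preliminaries}

Rescale so that $\alpha=1$. We write $|w|$ for the sum of the entries of a
nonnegative vector $w$. We often use the Schur test: if the rows of a matrix
have $\ell_1$ norm at most $a$ and its columns have $\ell_1$ norm at most $b$,
then its spectral norm is at most $\sqrt{ab}$.

\paragraph{Parameters.}
Let $L=\ln n$ and $\eta=10^{-6}L^{-2}$. The \emph{grid times} are $t_0=0$ and
$t_b=(1+\eta)^{b-B}$ for $1\le b\le B$, where $B$ is the least integer for
which $t_1\le n^{-4}$. Thus $t_B=1$ and $B=O(L^3)$. Set
\[
K=\lceil e^{L^{2/3}}\rceil,\quad h=\lceil4L^{1/3}\rceil,\quad
\delta=\frac{\varepsilon^2}{10^4B^h},\quad
\tau=4\sqrt{L\ln(1/\delta)},\quad M=\frac{Be^\tau}{\delta^2}.
\]
Then $K^h\ge n^4$ and $M\ge2e^\tau$. Since $\ln B^h=O(L^{1/3}\ln L)$ and
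$\varepsilon\ge1/n$, we have $\delta\ge n^{-3}$. Each of $K$, $B^h$,
$1/\delta$ and $M$ is at most $\Psi(n,\varepsilon)$.

\paragraph{Reduction to polynomial diameter.}
For $i\ne j$ we have $\rho\ge\sqrt{\varphi_i\varphi_j}$, and so
\begin{equation}\label{eq:far}
P_{ij}\le\int\sqrt{\varphi_i\varphi_j}=e^{-\norm{x_i-x_j}^2/8}.
\end{equation}
Sort the points along each coordinate, and cut that axis at every gap longer
than $\sqrt{32L}$. In time $O(ndL)$ this divides the points into \emph{cells}
of squared diameter at most $32dn^2L\le32n^3L$. By~\eqref{eq:far}, each row of
$P$ has mass at most $n^{-3}$ outside its own cell.

Let $P'$ be the block diagonal matrix obtained by applying
Definition~\ref{def:P} to each cell separately. Within a cell
$P'_{ij}\ge P_{ij}$, and both matrices have row sums one. The Schur test gives
\begin{equation}\label{eq:cells}
\norm{P-P'}_2\le2n^{-3}.
\end{equation}
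Until Section~\ref{sec:conclude} we work in one cell, with $m\le n$ points, and
$P$ and $\rho$ refer to that cell. The parameters are still defined using $n$.

\paragraph{Likelihoods.}
Put
\[
\ell_j(t,z)=\exp\bigl(\ip{z}{x_j}-t\norm{x_j}^2/2\bigr).
\]
Consider paths $(z_s)$ that start from $z$ at time $t$. Up to time $s$, the law
of Brownian motion with drift $x_j$ has density $\ell_j(s,z_s)/\ell_j(t,z)$
with respect to the law with no drift. Also,
$\varphi_j(z)/\rho(z)=\ell_j(1,z)/\sum_l\ell_l(1,z)$.

Let $\chi_{ij}(z)$ be $1$, $1/2$ or $0$ according as $\ell_j(1,z)$ is less
than, equal to or greater than $\ell_i(1,z)$. Define
\[
\Pd_{ij}=\int\chi_{ij}\,\frac{\varphi_i\varphi_j}{\rho},
\qquad\text{so that}\qquad P=\Pd+(\Pd)^T .
\]
We estimate $\Pd$. In other words, every edge is sampled from its more likely
endpoint. This prevents the many points that share an observation from all
choosing the same neighbor.

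\subsubsection{The sampling procedure}

A \emph{node} consists of a grid time $t<1$, a vector $z\in\R^d$, a sparse
vector $w\ge0$ of weights indexed by the points, and two sets of points
$A\subseteq C$. We call the points of $A$ \emph{active} and those of $C$
\emph{clean}. Points of weight zero are not stored.

One \emph{run} starts from the matrix $G=0$ and expands the root. The root has
depth $0$, $t=0$, $z=0$ and $w=\one$, and all its points are active and clean.
To expand a node, perform the following \emph{trial} $K$ times independently.

\begin{enumerate}
\item Draw $J$ with probability $w_J/|w|$. At the grid times $s>t$, sample a
Brownian path $z_s$ with drift $x_J$ that starts from $z$ at time $t$.

\item For every grid time $s>t$, compute the vector $u(s)$ determined by
\[
u_j(s)\ \propto\ w_j\,\frac{\ell_j(s,z_s)}{\ell_j(t,z)},
\qquad |u(s)|=\frac{|w|}{K}.
\]

\item The \emph{exit time} of $i\in A$ is the first grid time $s\in(t,1)$ with
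$u_i(s)\ge1$, or is $1$ if there is no such time. Put
\[
C_s=\{j\in C:u_j(s)\le M\},\qquad
A_s=\{i\in A\cap C_s: i\text{ has exit time }s\}.
\]

\item If the depth of the node is less than $h-1$, do the following for each
$s<1$ with $A_s\neq\emptyset$. \emph{Round} $u(s)$ to a vector $w'$:
independently, replace each entry $u_j(s)<1/M$ by $1/M$ with probability
$Mu_j(s)$ and by $0$ otherwise, and keep the other entries. Then expand the
child $(s,z_s,w',A_s,C_s)$.

\item For each $i\in A_1$ independently, draw $j$ with probability
$u_j(1)/|u(1)|$. If $j\in C_1$, add $u_i(1)\,\chi_{ij}(z_1)$ to $G_{ij}$.
\end{enumerate}

In every node, nonzero weights are at least $1/M$, active weights are at least
$1$, and clean weights are at most $M$.

The path in step 1 is drawn from a mixture. If $w_j>0$, Bayes' rule shows that
\begin{equation}\label{eq:bayes}
\frac{K\,u_j(s)}{w_j}
=\frac{d(\text{law of the path up to time $s$, given }J=j)}
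{d(\text{law of the path up to time $s$})}.
\end{equation}
In particular, $\E\,u_j(s)=w_j/K$.

\subsubsection{Intermediate lemmas}

\begin{lemma}[Cost]\label{lem:cost}
In expectation, a run takes time $O(m(d+L)KMB^h)$ and makes $O(mKMB^h)$
additions to $G$.
\end{lemma}

\begin{proof}
A node stores at most $M|w|$ points. Apart from its recursive calls, expanding
it takes time $O(KB(d+L)M|w|)$ and makes at most $KM|w|$ additions. It has at
most $KB$ children, and because rounding is unbiased, each has expected total
weight $|w|/K$. So the nodes at depth $a$ have expected total weight at most
$mB^a$. Now sum over $a\le h-1$.
\end{proof}

Next we compute $\E\,G$. Fix a point $i$. The \emph{tagged process} starts at
the root and follows only $i$. At each node it performs a single trial, with
$J=i$, and with the same formula for $u(s)$. If the exit time of $i$ is some
$s<1$, it rounds $u(s)$ and moves to that child. If the exit time is $1$, it
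draws $j$ as in step 5 and stops.

For the analysis, we let this process continue even if it exceeds the depth
limit or $i$ ceases to be clean. It performs at most $B$ roundings. We say that
it \emph{succeeds} if it performs fewer than $h$ roundings and both $i$ and the
drawn point belong to the final set $C_1$.

\begin{lemma}[Following one point]\label{lem:tag}
For all $j$,
\[
\E\,G_{ij}=\E\bigl[\chi_{ij}(z_1)\cdot
1\{\text{the tagged process draws $j$ and succeeds}\}\bigr].
\]
\end{lemma}

\begin{proof}
Consider a node in which $i$ is active. We claim that the expected contribution
of its subtree to $G_{ij}$ is $w_i$ times the right-hand side, computed for the
tagged process started at that node and depth. At the root this is the lemma.

We use backward induction on the depth. Consider one trial in which $i$ has
exit time $s$. This event depends only on the path up to time $s$. Let $F_s$ be
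the conditional expectation of the tagged payoff given that part of the path.
Then the conditional expected contribution of the trial is $u_i(s)F_s$. For
$s=1$ this is step 5. For $s<1$ it is the induction hypothesis, since rounding
does not change $u_i(s)\ge1$. If $i\notin C_s$ or the depth limit forbids the
child, both quantities are zero.

The $K$ trials therefore contribute
$K\sum_s\E[u_i(s)F_s\,1\{\text{exit time}=s\}]$. By~\eqref{eq:bayes}, this
equals $w_i\sum_s\E[F_s\,1\{\text{exit time}=s\}\mid J=i]$, as claimed.
\end{proof}

By the Markov property, we can generate the whole tagged path in advance as
$z_t=tx_i+\beta_t$, where $\beta$ is a standard Brownian motion on $[0,1]$. Put
$v_j=x_j-x_i$ and
\[
r_j(t)=\frac{\ell_j(t,z_t)}{\ell_i(t,z_t)}
=\exp\bigl(\ip{\beta_t}{v_j}-t\norm{v_j}^2/2\bigr),\qquad r_j=r_j(1).
\]
Let $\xi_j$ be the product of the factors by which the roundings so far have
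multiplied the weight of $j$. At every stage,
\begin{equation}\label{eq:ratio}
u_j(s)=u_i(s)\,\xi_j\,r_j(s).
\end{equation}
We always have $\xi_i=1$, and each $\xi_j$ is either $0$ or at least $1$. Given
the entire path $\beta$, each $\xi_j$ is a nonnegative martingale, indexed by
the number of roundings and stopped when the process ends. Given also the
earlier roundings, the increments for different $j$ are independent.

Using the final values of the $\xi_j$, put
\[
S=\sum_jr_j\ge1,\qquad \widehat S=\sum_j\xi_jr_j\ge1 .
\]
The true posterior probability of $j$ is $r_j/S$, whereas the process draws $j$
with probability $\xi_jr_j/\widehat S$.

The danger is that a point is rounded early and becomes important later. This
cannot happen if its log-likelihood ratio stays near a straight line. Call $j$
\emph{regular} if
\[
|\ln r_j(t)-t\ln r_j|\le\tau\qquad\text{for all }t\in[0,1].
\]

\begin{lemma}[Rounding preserves the posterior]\label{lem:posterior}
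We have
\[
\E\sum_{j\text{ irregular}}\frac{r_j}{S}\le3\delta
\qquad\text{and}\qquad
\E\,\Bigl|\frac{\widehat S}{S}-1\Bigr|\le7\delta .
\]
\end{lemma}

\begin{proof}
The process $\ln r_j(t)-t\ln r_j=\ip{\beta_t-t\beta_1}{v_j}$ is $\norm{v_j}$
times a standard Brownian bridge. It is independent of $\beta_1$, and hence of
$r_j/S$. The absolute value of a standard bridge exceeds $a$ with probability
at most $2e^{-2a^2}$. So a point with $\norm{v_j}^2\le32L$ is irregular with
probability at most $2e^{-\tau^2/(16L)}=2\delta$. As $\E[r_j/S]=P_{ij}$, these
points contribute at most $2\delta$ to the first sum. By~\eqref{eq:far}, the
other points contribute at most $n^{-3}\le\delta$.

Now condition on $\beta$. Suppose that a regular point $j$ is rounded at time
$s$, with $0<u_j(s)<1/M$. Since $u_i(s)\ge1$ and $\xi_j\ge1$,
equation~\eqref{eq:ratio} gives $r_j(s)<1/M<e^{-\tau}$. Regularity then forces
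$r_j<1$, and therefore
\[
r_j(s)\ge e^{-\tau}r_j^{\,s}\ge e^{-\tau}r_j .
\]
The conditional variance of the resulting change in $\xi_jr_j$ is at most
\[
\frac{(\xi_jr_j)^2}{Mu_j(s)}\le\frac{\xi_jr_j^2}{Mr_j(s)}
\le\frac{e^\tau}{M}\,\xi_jr_j .
\]
Sum over the regular points and the at most $B$ roundings, and use
$\E[\xi_j\mid\beta]=1$. This gives
\[
\Var\Bigl(\sum_{j\text{ regular}}\xi_jr_j\Bigm|\beta\Bigr)
\le\frac{Be^\tau}{M}\,S\le\delta^2S^2 .
\]
Hence the regular points contribute at most $\delta$ to
$\E|\widehat S/S-1|$. Since $\E[\,|\xi_j-1|\mid\beta]\le2$, the irregular
points contribute at most $6\delta$.
\end{proof}

\begin{lemma}[The cutoffs are rarely reached]\label{lem:cutoff}
With probability at least $1-3\delta$, the tagged process performs fewer than
$h$ roundings, and every regular $j$ with $r_j\le1$ has $u_j(s)\le M$ at all
exit times $s$ of $i$. The point $i$ is itself such a $j$.
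\end{lemma}

\begin{proof}
Each of the following three events fails with probability at most
$n^{-3}\le\delta$.
\begin{enumerate}
\item[(i)] \emph{There are fewer than $h$ roundings.} If $w^{(a)}$ is the
weight vector at depth $a$, then $K^a|w^{(a)}|$, stopped when the process ends,
is a nonnegative martingale that starts at $m\le n$. Reaching depth $h$ makes
it at least $K^h\ge n^4$, because $w_i\ge1$.

\item[(ii)] \emph{No $\xi_j$ ever exceeds $n^4$.} This follows from the maximal
inequality for nonnegative martingales and a union bound.

\item[(iii)] \emph{For all $j$ and all consecutive grid times $s<s'$,}
\[
|\ip{\beta_s}{v_j}|\le4\sqrt{Ls}\,\norm{v_j},\qquad
|\ip{\beta_{s'}-\beta_s}{v_j}|\le4\sqrt{L(s'-s)}\,\norm{v_j}.
\]
There are at most $2nB$ conditions, and each fails with probability at most
$2n^{-8}$.
\end{enumerate}
Assume all three. We first show that $u_i(s)\le2$ at every exit time $s$. Fix a
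node of the tagged process, with time $t$, and let
$\widehat S(s)=\sum_j\xi_jr_j(s)\ge1$ with the current $\xi_j$. By
\eqref{eq:ratio} and step 2,
\[
u_i(s)=\frac{w_i}{K}\cdot\frac{\widehat S(t)}{\widehat S(s)} .
\]
We use this formula to define $u_i(t)=w_i/K$ as well.

Let $s<s'$ be consecutive grid times. If $s\norm{v_j}^2\ge256L$, then (iii)
gives $\ln r_j(s)\le-s\norm{v_j}^2/4\le-64L$. By (ii), all such points together
contribute less than $0.1$ to $\widehat S(s)$. Every other point satisfies
\[
(s'-s)\norm{v_j}^2\le\frac1{1000L}.
\]
For $s>0$ this holds because $s'-s=\eta s$. For $s=0$ it holds because
$t_1\le n^{-4}$ and $\norm{v_j}^2\le32n^3L$. For these points, (iii) gives
$r_j(s')\ge e^{-0.13}r_j(s)$. It follows that
$\widehat S(s')\ge0.9\,e^{-0.13}\,\widehat S(s)\ge\widehat S(s)/2$.

So $u_i$ at most doubles in one grid step. By induction over the nodes, it
starts from $w_i/K\le2/K\le1$, and it is at most $1$ before the exit time.
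Hence it is at most $2$ at the exit time.

Finally, let $j$ be regular with $r_j\le1$. Then $r_j(s)\le e^\tau$, and
$r_j(s)\le e^{2\tau}r_j(s_0)$ whenever $s_0\le s$. Let $s$ be an exit time. If
the weight of $j$ has never been rounded up, then $\xi_j\le1$
and~\eqref{eq:ratio} gives $u_j(s)\le2e^\tau\le M$. If it was last rounded up at
time $s_0$, then $\xi_jr_j(s_0)\le1/M$, and so
$u_j(s)\le2e^{2\tau}/M\le M$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
For every $i$, $\ \sum_j|\E\,G_{ij}-\Pd_{ij}|\le20\delta$.
\end{lemma}

\begin{proof}
Put $p_j=\xi_jr_j/\widehat S$ and $q_j=\xi_jr_j/S$. Since
$\E[\xi_j\mid\beta]=1$, we have $\Pd_{ij}=\E[q_j\chi_{ij}(z_1)]$. Moreover,
$\sum_j|p_j-q_j|=|\widehat S/S-1|$. Lemma~\ref{lem:posterior} now gives
\[
\sum_j\bigl|\E[p_j\chi_{ij}(z_1)]-\Pd_{ij}\bigr|\le7\delta,
\qquad \E\sum_{j\text{ irregular}}p_j\le10\delta .
\]
By Lemma~\ref{lem:tag}, the sum $\sum_j|\E[p_j\chi_{ij}(z_1)]-\E\,G_{ij}|$ is
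at most the probability that the tagged process draws some $j$ with $r_j\le1$
and does not succeed. For this, either $j$ is irregular or the event of
Lemma~\ref{lem:cutoff} fails. The probability is at most $10\delta+3\delta$.
\end{proof}

Different rows of $G$ are strongly dependent, because they share observations.
The next lemma is all that we need to control this dependence.

\begin{lemma}[Moments]\label{lem:moments}
Every row sum and every column sum of $G$ has mean at most $B^h$ and second
moment at most $Q:=(h+2)MB^{2h}$.
\end{lemma}

\begin{proof}
Fix $j$. For a node, let $T$ be the sum of $u_j(1)\,1\{j\in C_1\}$ over all
trials in its subtree. We claim that, for a node at depth $h-b$ with $b\ge1$,
\begin{equation}\label{eq:moments}
\E\,T\le B^bw_j,\qquad \E\,T^2\le(b+1)MB^{2b}w_j .
\end{equation}
If $j$ is not clean then $T=0$, so we may assume $w_j\le M$.

One trial contributes $V=\sum_sV_s$, with one term for each of the at most $B$
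grid times $s>t$. Given the path of the trial, $V_s$ has mean at most
$B^{b-1}u_j(s)$ and second moment at most $bMB^{2(b-1)}u_j(s)$. For $s=1$ this
holds because $V_1\le\min(u_j(1),M)$. For $s<1$ it follows by induction on $b$,
since rounding is unbiased, and $V_s=0$ if no child is created. Using
$\E\,u_j(s)=w_j/K$ and $V^2\le B\sum_sV_s^2$, we obtain
\[
\E\,V\le B^bw_j/K,\qquad \E\,V^2\le bMB^{2b}w_j/K .
\]
The $K$ trials are independent, so $\E\,T^2\le(\E\,T)^2+K\,\E\,V^2$. This
proves~\eqref{eq:moments}.

Now take $T$ at the root, where $b=h$ and $w_j=1$. Row $j$ of $G$ sums to at
most $T$. For column $j$, condition on everything except the draws in step 5.
The column sum is then a sum of independent terms in $[0,M]$. Their total mean
is at most $T$, because $\sum_{i\in A_1}u_i(1)\le|u(1)|$ in each trial. So the
column sum has mean at most $B^h$ and second moment at most
$\E[T^2+MT]\le Q$.
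\end{proof}

\subsubsection{Concluding the proof of Theorem~\ref{thm:sparse}}
\label{sec:conclude}

Perform one run in every cell, and let $G$ now denote the resulting block
diagonal $n\times n$ matrix. Define $\Pd$ blockwise too, so that
$P'=\Pd+(\Pd)^T$. The rows of $\E\,G-\Pd$ have $\ell_1$ norm at most
$20\delta$ by Lemma~\ref{lem:bias}. Its columns have $\ell_1$ norm at most
$B^h+1$ by Lemma~\ref{lem:moments}. Hence
\[
\norm{\E\,G-\Pd}_2\le\sqrt{40\,\delta B^h}.
\]

Let $\Gamma=Q/\delta$. Obtain $G'$ from $G$ by zeroing every row and every
column whose sum in $G$ exceeds $\Gamma$. Then $\norm{G'}_2\le\Gamma$. Let
$G^{\rm r}$ consist of the zeroed rows of $G$, and $G^{\rm c}$ of the zeroed
columns. By Lemma~\ref{lem:moments}, $\E\,G^{\rm r}$ has row sums at most
$Q/\Gamma=\delta$ and column sums at most $B^h$. The same holds for the
transpose of $\E\,G^{\rm c}$. Since $0\le G-G'\le G^{\rm r}+G^{\rm c}$
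entrywise,
\[
\norm{\E\,G'-\Pd}_2\le(\sqrt{40}+2)\sqrt{\delta B^h}\le0.09\,\varepsilon .
\]

The output $H$ is the average of $R=\lceil2000\,\Gamma^2L/\varepsilon^2\rceil$
independent copies of $G'+G'^T$. By~\eqref{eq:cells},
\[
\norm{\E\,H-P}_2\le0.18\,\varepsilon+2n^{-3}\le\varepsilon/2 .
\]
The matrix Hoeffding inequality~\cite[Theorem~1.3]{Tro12} states that an
average of $R$ independent, centered, symmetric $n\times n$ matrices of norm at
most $a$ has norm greater than $y$ with probability at most
$2n\exp(-Ry^2/(8a^2))$. With $a=4\Gamma$ and $y=\varepsilon/2$, this is at most
$1/n$. Thus $\norm{H-P}_2\le\varepsilon$ with probability at least $1-1/n$.

Finally, $RKMB^hL\le\Psi(n,\varepsilon)$, so Lemma~\ref{lem:cost} gives the
bounds on time and sparsity. \qed

\subsection{Proof of Theorem~\ref{thm:cluster}}\label{sec:cluster}

Assume that $\norm{H-P}_2\le\varepsilon_0$, and note that
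$\varepsilon_0\le\Delta/16$. Let $U$ contain orthonormal eigenvectors for the
$k$ largest eigenvalues of $H$. By the Davis--Kahan theorem~\cite{DK70}, the
largest principal angle between the ranges of $U$ and $Y$ has sine at most
$\varepsilon_0/(\Delta-\varepsilon_0)$. Therefore
\[
\fnorm{YY^T-UU^T}\le\sqrt{2k}\cdot2\varepsilon_0/\Delta\le\varepsilon/2 .
\]

The matrix $I+H$ is positive definite. By Weyl's inequality, the ratio of its
$k$-th and $(k+1)$-th eigenvalues is at least $1+\Delta/3\ge e^{\Delta/4}$. So
the largest principal angle between the ranges of $U$ and $\widetilde Y$ has
tangent at most
\[
e^{-p\Delta/4}\,\norm{\Omega}_2\,\norm{(U^T\Omega)^{-1}}_2 .
\]
We have $\norm{\Omega}_2\le3\sqrt n$ except with probability $e^{-n/2}$. The
matrix $U^T\Omega$ is a $k\times k$ standard Gaussian matrix, so its inverse has
norm at most $n\sqrt k$ except with probability $2.35/n$~\cite{SST06}. The
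tangent is then at most $3n^{-5}$, which gives
$\fnorm{UU^T-\widetilde Y\widetilde Y^T}\le\varepsilon/2$.

The last step is the argument of~\cite{BGK15}. For an indicator matrix $X'$,
let $c(X')=\fnorm{(I-X'X'^T)YY^T}$, and define $\tilde c(X')$ in the same way
from $\widetilde Y$. These are the square roots of the two $k$-means costs.
They differ by at most
$\fnorm{YY^T-\widetilde Y\widetilde Y^T}\le\varepsilon$. If $X_{\rm opt}$ is
optimal for $Y$, then
\[
c(X)\le\tilde c(X)+\varepsilon
\le\sqrt\gamma\,\tilde c(X_{\rm opt})+\varepsilon
\le\sqrt\gamma\,\bigl(\sqrt{\Fopt}+2\varepsilon\bigr).
\]
The failure probabilities add up to at most $4/n+\delta_\gamma$. The power
method takes $pk$ products of $I+H$ with a vector, and orthonormalization takes
time $O(nk^2)$. Theorem~\ref{thm:sparse} now gives the running time. \qed

\subsection{Proofs of Propositions~\ref{prop:compare} and~\ref{prop:hard}}
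\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
(a) Let $J$ be a uniform index, $Z'=x_J+N'$ and $Z=Z'+N$, where $N,N'$ are
independent $N(0,\frac\alpha2I_d)$ vectors. Norms of functions are $L^2$ norms
under these laws. Define $(\mathcal Tg)(i)=\E[g(Z)\mid J=i]$. Its adjoint is
$(\mathcal T^*f)(z)=\E[f(J)\mid Z=z]$, and $P=\mathcal T\mathcal T^*$. The
Gaussian Poincar\'e inequality gives
\[
\norm g^2-\norm{\mathcal Tg}^2=\E\Var(g(Z)\mid J)
\le\alpha\,\E\norm{\nabla g(Z)}^2 .
\]
The lower bound on $\mu_k$ follows by the min--max principle.

For the upper bound we may assume $\mu_k>0$. Let $f$ lie in the span of the top
$k$ eigenvectors of $P$. Put $g=\mathcal T^*f$ and $q(z)=\E\,g(z+N)$, regarded
as a function of $Z'$. Since $\E[q(Z')\mid J]=(Pf)(J)$, we have
$\norm q\ge\norm{Pf}$. So the linear map $f\mapsto q$ is injective, and
\[
\norm g^2=\ip{f}{Pf}\le\norm{Pf}^2/\mu_k\le\norm q^2/\mu_k .
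\]
Also $\nabla q(z)=\frac2\alpha\E[g(z+N)N]$, so Bessel's inequality gives
$\frac\alpha2\norm{\nabla q(z)}^2\le\Var g(z+N)$. Averaging over $Z'$,
\[
\tfrac\alpha2\,\E\norm{\nabla q(Z')}^2\le\norm g^2-\norm q^2
\le(1/\mu_k-1)\norm q^2 .
\]
Thus $\frac\alpha2\nu_k(\frac\alpha2)\le1/\mu_k-1$.

(b) Let $\bar\rho_i=\int\varphi_i\rho$. Define maps from Euclidean $\R^n$ to
$L^2(\R^d)$ by
\[
\mathcal Af=\sum_if_i\varphi_i/\sqrt\rho,\qquad
\mathcal Bf=\sum_if_i\varphi_i/\sqrt{\bar\rho_i}.
\]
Then $\mathcal A^*\mathcal A=P$, and $\mathcal B^*\mathcal B$ is the matrix
$W^\circ=(D+I)^{-1/2}(W+I)(D+I)^{-1/2}$. Both maps therefore have norm one. By
Cauchy--Schwarz and the inequality $(1-\sqrt y)^2\le(1-y)^2$,
\[
\norm{(\mathcal A-\mathcal B)f}^2
\le\sum_if_i^2\int\varphi_i\bigl(1-\sqrt{\rho/\bar\rho_i}\bigr)^2
\le\kappa^2\sum_if_i^2 .
\]
Hence $\norm{P-W^\circ}_2\le2\kappa$. Finally,
$W^\circ=E\widetilde WE+(D+I)^{-1}$ with $E=(I-(D+I)^{-1})^{1/2}$. Since
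$\norm{\widetilde W}_2=1$ and $\norm{I-E}_2\le1/\min_iD_{ii}$, we get
$\norm{W^\circ-\widetilde W}_2\le3/\min_iD_{ii}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Karthik and Manurangsi~\cite{KM20} proved the following under SETH. For every
$c>0$ there is $m=(\ln n)^{O_c(1)}$ such that the smallest Hamming distance
among $n$ points $a_1,\dots,a_n\in\{0,1\}^m$ cannot be computed in time
$O(n^{2-c})$. As there are only $m+1$ possible values, it suffices to decide
whether some pair is at distance at most a given integer $\theta\ge0$.

Choose vectors $g_i$ of squared norm $m$ with $|\ip{g_i}{g_j}|\le1/20$ for
$i\ne j$. By Hoeffding's inequality, scaled random sign vectors of dimension
$O(m^2\ln n)$ have this property with high probability. Put
$x_i=(a_i-\frac12\one,\,g_i,\,0)$. Add two copies of a \emph{hub} $(0,0,y)$,
where $y^2=\frac34m+\theta+\frac12$. The squared distance from the hub to each
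$x_i$ is $2m+\theta+\frac12$. The squared distance from $x_i$ to $x_j$ is within
$0.1$ of $2m+\norm{a_i-a_j}^2$.

Take $\sigma=1/(10\ln n)$, and let $\omega\le n^{-25}$ be the weight between a
hub and a point $x_i$. A pair at Hamming distance at most $\theta$ has weight at
least $n^4\omega$. Every other pair $x_i,x_j$ has weight at most
$n^{-4}\omega$. The two hubs are joined by an edge of weight $1$.

The hub block of $\widetilde W$ has eigenvalues $\pm(1-o(1))$. The entries
between hubs and other points are at most $\sqrt\omega$, so these blocks have
norm $o(1)$. If there is no close pair, all entries of the remaining block are
at most $n^{-4}$, and the second eigenvalue of $\widetilde W$ is $o(1)$. If
there is a close pair, the entries of $W$ in that block have sum
$\Sigma\ge2n^4\omega$. The Rayleigh quotient of the block at the vector
$(\sqrt{D_{ii}})_i$ is then $\Sigma/(\Sigma+2n\omega)=1-o(1)$, and the second
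eigenvalue of $\widetilde W$ is $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ADK09} A.~Aggarwal, A.~Deshpande and R.~Kannan. Adaptive sampling for
$k$-means clustering. \emph{APPROX}, 2009.

\bibitem{ACSS20} J.~Alman, T.~Chu, A.~Schild and Z.~Song. Algorithms and
hardness for linear algebra on geometric graphs. \emph{FOCS}, 2020.

\bibitem{ALRW17} A.~Andoni, T.~Laarhoven, I.~Razenshteyn and E.~Waingarten.
Optimal hashing-based time-space trade-offs for approximate near neighbors.
\emph{SODA}, 2017.

\bibitem{BIMW21} A.~Backurs, P.~Indyk, C.~Musco and T.~Wagner. Faster kernel
matrix algebra via density estimation. \emph{ICML}, 2021.

\bibitem{BIKSZ23} A.~Bakshi, P.~Indyk, P.~Kacham, S.~Silwal and S.~Zhou.
Subquadratic algorithms for kernel matrices via kernel density estimation.
\emph{ICLR}, 2023.

\bibitem{BGK15} C.~Boutsidis, A.~Gittens and P.~Kambadur. Spectral clustering
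via the power method -- provably. \emph{ICML}, 2015. arXiv:1311.2854.

\bibitem{CKNS20} M.~Charikar, M.~Kapralov, N.~Nouri and P.~Siminelakis. Kernel
density estimation through density constrained near neighbor search.
\emph{FOCS}, 2020.

\bibitem{CCSW22} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono. Improved analysis
for a proximal algorithm for sampling. \emph{COLT}, 2022.

\bibitem{CH13} R.~Coifman and M.~Hirn. Bi-stochastic kernels via asymmetric
affinity functions. \emph{Appl. Comput. Harmon. Anal.} 35, 2013.

\bibitem{DK70} C.~Davis and W.~Kahan. The rotation of eigenvectors by a
perturbation, III. \emph{SIAM J. Numer. Anal.} 7, 1970.

\bibitem{EM22} A.~El Alaoui and A.~Montanari. An information-theoretic view of
stochastic localization. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 2013.

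\bibitem{FBCM04} C.~Fowlkes, S.~Belongie, F.~Chung and J.~Malik. Spectral
grouping using the Nystr\"om method. \emph{IEEE TPAMI} 26, 2004.

\bibitem{GS91} L.~Greengard and J.~Strain. The fast Gauss transform.
\emph{SIAM J. Sci. Stat. Comput.} 12, 1991.

\bibitem{HWGM21} J.~HaoChen, C.~Wei, A.~Gaidon and T.~Ma. Provable guarantees
for self-supervised deep learning with spectral contrastive loss.
\emph{NeurIPS}, 2021.

\bibitem{Kahn56} H.~Kahn. Use of different Monte Carlo sampling techniques. In
\emph{Symposium on Monte Carlo Methods}, Wiley, 1956.

\bibitem{KKW26} M.~Kapralov, E.~Kochetkova and W.~Wrzos-Kaminska. Spectral
clustering in birthday paradox time. arXiv:2601.05883, 2026.

\bibitem{KM20} Karthik C.~S. and P.~Manurangsi. On closest pair in Euclidean
metric: monochromatic is as hard as bichromatic. \emph{Combinatorica} 40, 2020.

\bibitem{KO25} B.~Klartag and O.~Ordentlich. The strong data processing
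inequality under the heat flow. \emph{IEEE Trans. Inform. Theory}, 2025.

\bibitem{KM15} P.~Kolev and K.~Mehlhorn. Approximate spectral clustering:
efficiency and guarantees. arXiv:1509.09188, 2015.

\bibitem{KSS04} A.~Kumar, Y.~Sabharwal and S.~Sen. A simple linear time
$(1+\varepsilon)$-approximation algorithm for $k$-means clustering in any
dimensions. \emph{FOCS}, 2004.

\bibitem{LOT14} J.~Lee, S.~Oveis Gharan and L.~Trevisan. Multiway spectral
partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61, 2014.

\bibitem{Li26} Y.~Li. A sharp higher-order Cheeger inequality.
arXiv:2609.35369, 2026.

\bibitem{LWK94} J.~Liu, W.~Wong and A.~Kong. Covariance structure of the Gibbs
sampler with applications to the comparisons of estimators and augmentation
schemes. \emph{Biometrika} 81, 1994.

\bibitem{LHC10} W.~Liu, J.~He and S.-F.~Chang. Large graph construction for
scalable semi-supervised learning. \emph{ICML}, 2010.

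\bibitem{LPP95} R.~Lyons, R.~Pemantle and Y.~Peres. Conceptual proofs of
$L\log L$ criteria for mean behavior of branching processes.
\emph{Ann. Probab.} 23, 1995.

\bibitem{Mac23} P.~Macgregor. Fast and simple spectral clustering in theory and
practice. \emph{NeurIPS}, 2023.

\bibitem{MS23} P.~Macgregor and H.~Sun. Fast approximation of similarity graphs
with kernel density estimation. \emph{NeurIPS}, 2023.

\bibitem{NJW02} A.~Ng, M.~Jordan and Y.~Weiss. On spectral clustering: analysis
and an algorithm. \emph{NIPS}, 2001.

\bibitem{PSZ17} R.~Peng, H.~Sun and L.~Zanetti. Partitioning well-clustered
graphs: spectral clustering works! \emph{SIAM J. Comput.} 46, 2017.

\bibitem{SST06} A.~Sankar, D.~Spielman and S.-H.~Teng. Smoothed analysis of the
condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal.
Appl.} 28, 2006.

\bibitem{SM00} J.~Shi and J.~Malik. Normalized cuts and image segmentation.
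\emph{IEEE TPAMI} 22, 2000.

\bibitem{Tro12} J.~Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12, 2012.

\end{thebibliography}

\end{document}
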